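\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\reg}{\mathrm{Reg}}
\newcommand{\self}{\mathrm{self}}
\newcommand{\calS}{\mathcal S}
\newcommand{\calK}{\mathcal K}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{\textbf{The Pareto Frontier of Sparsity-Adaptive $\phi$-Regret}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the expert problem, recent algorithms interpolate internal and swap regret by adapting to the number $k$ of experts that a comparator $\phi$ modifies. This paper determines which interpolations are possible. Up to powers of $\log\log k$, one algorithm can guarantee regret $f(k)\sqrt T$ for all $k$, regardless of the number $d$ of experts, if and only if the nondecreasing function $f$ satisfies
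\[
f(k)\cdot\max_{m\le k}f(m)\log\frac{ek}{m}\;\gtrsim\; k\log(ek)\qquad\text{for all }k.
\]
A second inequality of the same form determines the external regret that can accompany $f$. Consequently, the rate $\sqrt{kT}$ is nearly attainable at any chosen $k$, but one algorithm can nearly attain it on only $(\log\log K)^{O(1)}$ of the $\log_2K$ dyadic scales below $K$. Iterated logarithms are intrinsic to the problem: for a single known $k$ and large $d,T$, the minimax regret is $\sqrt{kT}\,(\log\log k)^{\Theta(1)}$.

The upper bound exploits the learner's stationary distribution a second time, to control the stability of the learners that produced it. The lower bound steers every algorithm through a random routing network of depth $O(\log k/\log\log k)$.
\end{abstract}

\section{Introduction}

We study distributional \emph{Learning from Expert Advice} (LEA) with $d\ge2$ experts. Each round $t=1,\ldots,T$ has three steps.
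\begin{enumerate}
\item The learner announces a point $p_t$ of the probability simplex $\Delta(d)$.
\item Knowing $p_t$, the adversary selects $l_t\in[-1,1]^d$.
\item The learner pays $\inner{p_t}{l_t}$ and sees $l_t$.
\end{enumerate}
Let $\calS(d)$ be the set of $d\times d$ row-stochastic matrices, acting by $\phi(p)=\phi^\top p$. The \emph{$\phi$-regret} \cite{GJ} is
\[
\reg_T(\phi)=\sum_{t=1}^T\inner{p_t-\phi(p_t)}{l_t}.
\]
It is linear in the plays, so it suffices to consider deterministic algorithms. As in Lu, Sun and Zhang \cite{LSZ}, let $d^\self_\phi$ count the indices with $\phi_{ii}=1$. We call $\phi$ \emph{$k$-sparse} if $d-d^\self_\phi\le k$. Three cases are classical.
\begin{itemize}
\item Constant maps give the \emph{external regret}, which is $\Theta(\sqrt{T\log d})$ \cite{CL}.
\item $1$-sparse maps give the \emph{internal regret}, with the upper bound $O(\sqrt{T\log d})$ \cite{CL,SL}.
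\item $d$-sparse maps give the \emph{swap regret}, with the upper bound $O(\sqrt{dT\log d})$ \cite{BM}.
\end{itemize}
Lu, Sun and Zhang showed that one algorithm has optimal external regret and regret $\tilde O(\sqrt{kT})$ against $k$-sparse maps, for all $k$ at once. Hait, Li, Luo and Zhang \cite{HLLZ} sharpened the latter to $O(\sqrt{kT\log d})$. Each of these results exhibits one achievable curve $k\mapsto f(k)$. We ask for the set of all such curves.

\paragraph{Main result} The answer is stated using two definitions.

\begin{definition}[Profile]
A \emph{profile} is a pair $(E,f)$ with $E\in(0,\infty]$ and $f:[1:d]\to(0,\infty)$ nondecreasing. An algorithm \emph{achieves} it at horizon $T$ if, on every loss sequence, $\reg_T(\phi)\le E\sqrt T$ for all constant $\phi$, and $\reg_T(\phi)\le f(k)\sqrt T$ for all $k$ and all $k$-sparse $\phi$.
\end{definition}

\begin{definition}[Resistance]
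The \emph{resistance} of $f$ at level $k$ is $F(k)=\max_{1\le m\le k}f(m)\log(ek/m)$.
\end{definition}

The resistance lies between $f(k)$ and $f(k)\log(ek)$. It is near the lower end when $f$ grows like a power, and near the upper end when $f$ has a long plateau to the left of $k$. Theorem~\ref{thm:main} shows that, up to iterated logarithms, the achievable profiles are those with $E\gtrsim\sqrt{\log d}$ and
\begin{equation}\label{eq:frontier}
f(k)\,F(k)\gtrsim k\log(ek),\qquad f(k)\max\{E,F(k)\}\gtrsim k\log d.
\end{equation}
Sufficiency holds for all $d$ and $T$. Necessity holds for $T\ge d^2$ and $k\lesssim d/\log d$, and hence at every $k$ for bounds that do not depend on $d$.

In particular, there is no best interpolation. An algorithm can trade the logarithm at level $k$ for iterated logarithms, but only by treating far sparser comparators almost as if they modified $k$ experts.

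\paragraph{Techniques} The standard reduction \cite{BM,GGM} learns a stochastic matrix and plays its stationary distribution $p$. Its logarithm pays for rows $i$ that have both a large mass $p_i$ and a high entropy. Such a row sends probability to experts of tiny mass, and by stationarity this probability has to come back. We introduce \emph{prices} that give extra regularization to every row to which it can come back quickly. For the other rows the return trip is slow, which limits the flow they emit. The resistance measures the duration of this trip. The lower bound builds a network in which the trip is nearly as short as the profile permits.

\subsection{Related Work}

\paragraph{Adaptive $\phi$-regret} The closest works are \cite{LSZ,HLLZ}. Both prove a comparator-adaptive bound for online linear optimization over $\calS(d)$, the first with wavelet features and the second with a prior over maps. Like \cite{HLLZ}, we combine several matrix learners before computing one fixed point.

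\paragraph{Lower bounds} Stoltz \cite{Sto} proved that the internal regret is $\Omega(\sqrt T)$. The swap regret lower bounds of \cite{BM,Ito} concern a learner that commits to one action per round. For distributions, Dagan et al.\ \cite{DDFG} and Peng and Rubinstein \cite{PR} showed that $\sqrt{dT}$ is necessary for long horizons up to lower-order factors. Our adversary, like theirs, traverses a tree. The factors they lose are as large as the ones studied here, so we need a different construction.

\paragraph{Regret trade-offs} For external regret, trade-offs between comparators were studied by Even-Dar et al.\ \cite{EKMW} and Koolen \cite{Koo}. We pose their question for modification rules.

\paragraph{Technical challenges} The analyses of \cite{LSZ,HLLZ} bound the regret of the matrix learner for an arbitrary sequence $p_t$. Such an analysis cannot avoid $\sqrt{\log d}$, because a constant point mass $p_t$ turns one row into an ordinary expert problem. Moreover, the learners for different $k$ interact, since each of them can redirect the common stationary distribution. Our regularizers are built from Tsallis entropies, familiar from bandits \cite{ALT}. The prices are reminiscent of the negative regret terms that changing learning rates create in \cite{ALNS}.

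\subsection{Notation}

We write $[a:b]=\{a,\ldots,b\}$, $x^+=\max\{x,0\}$, and $\inner AB=\sum_{i,j}A_{ij}B_{ij}$ for matrices. Logarithms are natural unless a base is shown, and
\[
L_k=\log(ek),\qquad\Lambda_k=\log(eL_k).
\]
The letters $c,C$ denote positive absolute constants that may change between occurrences, and $x\lesssim y$ means $x\le Cy$.

\section{Technical Ingredients}\label{sec:ingredients}

Let $r_{t,ij}=p_{t,i}(l_{t,i}-l_{t,j})$ and $R_t=r_1+\cdots+r_t$, so that $\reg_T(\phi)=\inner\phi{R_T}$. We view a nonnegative matrix $M$ as the jump rates of a continuous-time Markov chain. A distribution $p$ is \emph{stationary} for $M$ if
\begin{equation}\label{eq:balance}
\sum_{i,j}p_iM_{ij}(x_i-x_j)=0\qquad\text{for all }x\in\mathbb R^d.
\end{equation}
Equivalently, the flow into each state equals the flow out of it. The reduction of \cite{GGM} uses Eq.(\ref{eq:balance}) with $x=l_t$. We will also use it with vectors $x$ built from $p$ itself.

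\subsection{Preprocessing}

Fix a profile $(E,f)$, and let $\calK$ be the set of powers of two in $[1:d]$. We keep one learner for each \emph{level} $k\in\calK$, on the convex set
\[
\calS_k=\Big\{\psi\in\calS(d):\ \sum\nolimits_{i\ne j}\psi_{ij}\le k\Big\},
\]
which contains the $k$-sparse maps. One more learner, indexed by $0$, handles the constant maps $\mathbf1q^\top$ with $q\in\Delta(d)$. It is omitted if $E=\infty$.

Call a level $k$ \emph{low} if $F(k)\le E$, and \emph{high} otherwise. Set $U_k=L_k$ for low levels and $U_k=L_d$ for high levels. Let $\lambda_k=\log(eU_k)$, and let $m_k$ attain the maximum defining $F(k)$. Since $U_k\ge L_k$, we have $\sum_{k\in\calK}U_k^{-2}\le C$.

\subsection{Multi-Resolution Regularizer}

With $S_k=\lceil\log_2(16U_k)\rceil\lesssim\lambda_k$, define on $[0,1]$
\[
h_k(x)=\frac1{S_k}\sum_{s=1}^{S_k}\big(x-x^{1+2^{-s}}\big).
\]
This function is concave, and $0\le h_k(x)\le\min\{x,1-x\}$. Its $s$-th term supplies curvature to entries of size about $\exp(-2^s)$. Summed over a matrix in $\calS_k$, it is at most $2k$, whatever the value of $d$.

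\subsection{Prices}

Each level $k$ has a \emph{price vector} $y^k\in[0,U_k]^d$, and $y$ denotes the collection of these vectors. The regularizers of learner $m\in\calK$ and of learner $0$ are
\begin{align*}
G_m(\psi,y)&=\frac1m\sum_{i,j}\Big[e^{y^m_i}h_m(\psi_{ij})+\frac{\psi_{ij}\log(1/\psi_{ij})}{L_d}\Big]
+\sum_{k\in\calK:\ m\le kU_k^6}U_k^{-8}\sum_{i\ne j}\psi_{ij}\Big(\frac1m+\frac{e^{y^k_i}}k\Big)e^{-y^k_j/U_k},\\
G_0(q,y)&=\sum_jq_j\Big[\frac{\log(1/q_j)}{L_d}+\sum_{k\in\calK}U_k^{-8}e^{-y^k_j/U_k}\Big].
\end{align*}
Raising $y^k_j$ makes row $j$ of learner $k$ more stable. It increases the terms attached to edges leaving $j$, and decreases those attached to edges entering $j$. For a learning rate $\eta>0$, define
\begin{gather*}
\Psi_m(R,y)=\max_{\psi\in\calS_m}\Big\{\frac{\eta\inner\psi R}{f(m)}+G_m(\psi,y)\Big\},\qquad
\Psi_0(R,y)=\max_{q\in\Delta(d)}\Big\{\frac{\eta\inner{\mathbf1q^\top}R}E+G_0(q,y)\Big\},\\
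\Psi(R,y)=\max_\pi\Big\{\sum_{m\in\calK\cup\{0\}}\pi_m\Psi_m(R,y)-\|\pi\|_2^2\Big\},
\end{gather*}
where $\pi$ ranges over distributions on the learners. The algorithm chooses the prices that minimize $\Psi$. This is a convex problem, because $y$ enters only through exponentials of linear functions, with nonnegative coefficients.

\subsection{Routing Network}\label{sec:network}

The lower bound arranges some of the experts into a random network with parameters $N,u\ge1$. It has a \emph{crowd} of $2^u$ experts labeled by $\{\pm1\}^u$, and an ordered set $V_0$ of $N$ \emph{hubs}. The hubs are the leaves of a tree. To form height $n\ge1$, split the vertices of height $n-1$ into consecutive groups of $1+\lceil\sqrt n\rceil$, the last group possibly smaller, and give each group a parent. Stop at the first height $H\ge1$ that has a single vertex.

Each expert $i$ in the tree has a random successor $\theta(i)$. The successor of a hub is uniform in the crowd. An internal vertex of height $n$ with $D$ children is a \emph{router}. It consists of one \emph{entry} expert and one \emph{relay} expert for each string in $[1:(n+1)^2]^{D-1}$. It draws a uniform secret string $\omega$ from that set, and its successors are as follows.
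\begin{itemize}
\item The entry points to the relay $\omega$.
\item The relay $x$ points to child number $1+\mathrm{lcp}(x,\omega)$, where $\mathrm{lcp}$ is the length of the longest common prefix. Pointing to a router means pointing to its entry.
\end{itemize}
All draws are independent. The useful property is that once $b-1$ symbols of $\omega$ are known, the \emph{conditional mean} of the transition matrix leads from the entry to child $b$ in two steps, with probability at least $1-(n+1)^{-2}$. Disclosing the secret symbol by symbol therefore selects each child in turn.

Let $V_n$ be the set of experts at height $n$, let $V$ be the whole network including the crowd, and let $o$ be the top entry. For $1\le n\le H$ we have $2^{n-1}\le N$, so height $n$ has at most $3N2^{-n}$ routers. Each has $\exp(O(\sqrt n\log(n+1)))$ experts. Also $\sqrt{(H-1)!}\le N$. Hence, for an absolute constant $C_1$ and $0\le n\le H$,
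\begin{equation}\label{eq:size}
K_n:=|V_n\cup\cdots\cup V_H|\le C_1N(2/3)^n,\qquad H\lesssim L_N/\Lambda_N.
\end{equation}

\section{Main Result}\label{sec:main}

Algorithm~1, given in Appendix~\ref{app:alg}, minimizes $\Psi$ over the prices and plays the stationary distribution of the resulting mixture of learners.

\begin{theorem}[Main result]\label{thm:main}
There are absolute constants $c,C>0$ such that the following hold for every $d\ge2$ and every profile $(E,f)$.
\begin{enumerate}
\item[(a)] Suppose that $E\ge\sqrt{L_d}$ and that, for all $k\in[1:d]$,
\[
f(k)F(k)\ge kL_k\Lambda_k^3,\qquad f(k)\max\{E,F(k)\}\ge kL_d\Lambda_d^3.
\]
Then Algorithm~1 achieves $(CE,Cf)$ at every horizon $T$.
\item[(b)] Suppose that some algorithm achieves $(E,f)$ at a horizon $T\ge d^2$. Then $E\ge c\sqrt{L_d}$ and, for all $k\le cd/L_d$,
\[
f(k)F(k)\ge c\,kL_k\Lambda_k^{-2},\qquad f(k)\max\{E,F(k)\}\ge c\,kL_d\Lambda_d^{-2}.
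\]
\end{enumerate}
\end{theorem}

Ignoring iterated logarithms, the frontier contains the following points.
\begin{itemize}
\item The profile $E=\sqrt{L_d}$, $f(k)=\sqrt{kL_d}$ of \cite{HLLZ} makes the second inequality of Eq.(\ref{eq:frontier}) tight.
\item The profile $E=\infty$, $f(k)=\sqrt{kL_k}$ makes the first one tight.
\item Step functions with long steps have $F(k)\approx f(k)L_k$ at the right end of each step, and reach $f(k)\approx\sqrt k$ there.
\end{itemize}
The last family gives the upper bound in the next theorem. The lower bound shows that Theorem~\ref{thm:main}(a) would be false without an iterated logarithm.

\begin{theorem}[A single level]\label{thm:single}
Let $\mathcal V_T(d,k)$ be the minimax regret against $k$-sparse maps. Then
\[
c\sqrt{kT}\,\Lambda_k^{1/2}\le\mathcal V_T(d,k)\le C\sqrt{kT}\,\Lambda_k^{3/2}.
\]
The upper bound holds for all $k\le d$ and all $T$. The lower bound holds for $d\ge CkL_k$ and $T\ge d^2$.
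\end{theorem}

The next statement describes how many levels can be served this well by one algorithm. Call a nondecreasing $f$ on the positive integers \emph{dimension-free} if $(\infty,f)$ is achievable for all $d$ and $T$.

\begin{corollary}[Several levels]\label{cor:several}
\leavevmode
\begin{enumerate}
\item[(a)] If $1=k_1<k_2<\cdots$ and $k_{r+1}\ge k_r^2$, then some dimension-free $f$ satisfies $f(k_r)\le C\sqrt{k_r}\,\Lambda_{k_r}^{3/2}$ for all $r$.
\item[(b)] If $f$ is dimension-free and $f(k)\le\kappa\sqrt k$, then some $m\le k$ satisfies
\[
\log\frac{ek}m\ge\frac{cL_k}{\kappa^2\Lambda_k^2}\qquad\text{and}\qquad f(m)\ge\frac{c\sqrt k}{\kappa\Lambda_k^2}.
\]
\item[(c)] If $f$ is dimension-free and $\kappa\ge1$, then $\{k\le K:f(k)\le\kappa\sqrt k\}$ meets at most $(C\kappa\Lambda_K)^C$ of the intervals $[2^r,2^{r+1})$.
\end{enumerate}
\end{corollary}

\paragraph{Proof sketch of Theorem~\ref{thm:main}} We ignore iterated logarithms and take $E=\infty$. Learner $m$ contributes jumps at rate at most $1/f(m)$. Suppose learner $k$ sends a flow $\vartheta$ from heavy, low-priced rows to experts of mass $k^{-\Theta(1)}$. This adds about $\vartheta kL_k/f(k)$ to the stability term, which must stay bounded.

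Define the \emph{altitude} of expert $j$ as $z_j=y^k_j+\log(1/p_j)$. The flow has climbed to altitude $\Theta(L_k)$ and must descend again. By optimality of the prices, a typical jump descends by only $O(1)$. Moreover, learners below level $m_k$ carry almost no flow to altitudes below $c\log(k/m_k)$. The descent thus needs about $\log(k/m_k)$ jumps, each taking time $f(m_k)$. Hence $\vartheta\lesssim1/F(k)$, and $f(k)F(k)\gtrsim kL_k$ suffices.

For necessity, the adversary visits the $N$ hubs in order. At each hub it offers a choice: play the hub and face a fresh problem with $2^u$ experts, or play elsewhere and incur regret along the network. Either way, a weighted sum of regrets is $\Omega(\sqrt{NuT})$. The profile bounds that sum by about $(Nf(k)/k+F(k))\sqrt T$. Taking $u\approx L_k$ and optimizing $N$ gives the same inequality.

\begin{remark}[Scope]
The two parts of Theorem~\ref{thm:main} differ by powers of $\Lambda$, and part (b) makes no claim for $k>cd/L_d$. The works \cite{LSZ,HLLZ} also adapt to nearly constant maps, of which we treat only the constant ones. Each round of Algorithm~1 solves a convex-concave problem in $O(d^2\log d)$ variables. We assume exact solutions, and do not claim the running time of \cite{LSZ}.
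\end{remark}

\section{Conclusion}

Up to iterated logarithms, two explicit inequalities describe the guarantees available against constant and sparse modification rules. Both express how long probability takes to return to a heavily played expert. The exact power of $\log\log k$ in Theorem~\ref{thm:single} remains open, as does the frontier for $k$ between $d/\log d$ and $d$.

\newpage
\section*{Appendix}
\appendix

The algorithm is stated in Appendix~\ref{app:alg}. Appendix~\ref{app:lemmas} analyzes the ingredients of Section~\ref{sec:ingredients}, and Appendix~\ref{app:proofs} assembles them into the results of Section~\ref{sec:main}. Appendix~\ref{app:discussion} returns to earlier bounds.

\section{Details of the Algorithm}\label{app:alg}

\paragraph{Algorithm 1} The input is a profile $(E,f)$ and a horizon $T$. Set $\eta=T^{-1/2}$ and $R_0=0$. In round $t$:
\begin{enumerate}
\item Choose $y$ minimizing $\Psi(R_{t-1},y)$ over $\prod_{k\in\calK}[0,U_k]^d$.
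\item Let $\pi$, $q$ and $\psi^m$ ($m\in\calK$) be the maximizers defining $\Psi$, $\Psi_0$ and $\Psi_m$ at $(R_{t-1},y)$.
\item Play the stationary distribution $p_t$ of
\[
M=\frac{\pi_0}E\,\mathbf1q^\top+\sum_{m\in\calK}\frac{\pi_m}{f(m)}\,\psi^m.
\]
\item Observe $l_t$ and set $R_t=R_{t-1}+r_t$.
\end{enumerate}
The maximizers are unique by strict concavity. The Shannon terms have infinite slope at zero and each $\calS_m$ contains a positive matrix, so $q$ and all $\psi^m$ are entrywise positive. Hence so are $M$ and $p_t$. The analysis applies to every prefix of the $T$ rounds, so doubling removes the need to know $T$.

\section{Details of the Technical Ingredients}\label{app:lemmas}

In the first two subsections we assume the hypotheses of Theorem~\ref{thm:main}(a). By the choice of $U_k$, they imply for each $k\in\calK$ that
\begin{equation}\label{eq:hyp}
f(k)f(m_k)\log(ek/m_k)\ge kU_k\lambda_k^3,\qquad\text{and therefore}\qquad f(k)^2\ge k\lambda_k^3\ge k.
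\end{equation}
We fix a round and write $R=R_{t-1}$, $r=r_t$, $p=p_t$ and $v^k_i=e^{y^k_i}$.

\subsection{Regularizer}

\begin{lemma}[Range]\label{lem:range}
Each $G_m$ is nonnegative, and $G_m(\cdot,0)\le C$.
\end{lemma}

\begin{proof}
All terms are nonnegative, and the claim for $G_0$ is immediate. Let $\psi\in\calS_m$. The bound $h_m(x)\le\min\{x,1-x\}$ gives $\sum_{i,j}h_m(\psi_{ij})\le2m$. Using $x\log(1/x)\le2x\log d+d^{-2}$ off the diagonal and $x\log(1/x)\le1-x$ on it, the Shannon terms sum to at most $2mL_d$. At $y=0$, the remaining terms of $G_m$ sum to at most $\sum_kU_k^{-8}(1+U_k^6)\le C$.
\end{proof}

\begin{lemma}[One step]\label{lem:step}
For $k\in\calK$ define
\[
w^k_{ij}=\min\Big\{\frac{S_k}{v^k_i}\min_{s\in[1:S_k]}2^s(\psi^k_{ij})^{1-2^{-s}},\ L_d\psi^k_{ij}\Big\},\qquad
\sigma_k=\frac k{f(k)^2}\sum_{i,j}p_i^2w^k_{ij}.
\]
Then $\Psi(R+r,y)\le\Psi(R,y)+\eta^2\big(4+2\sum_{k\in\calK}\pi_k\sigma_k\big)$.
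\end{lemma}

\begin{proof}
Let $\Delta_k=\Psi_k(R+r,y)-\Psi_k(R,y)$. For $k\in\calK$, the objective defining $\Psi_k(R,y)$ is a sum of concave functions of single entries. On $(0,\psi^k_{ij}]$, the second derivative of the $(i,j)$-th function is at most $-1/(kw^k_{ij})$. Take any $\psi'\in\calS_k$ and put $x_{ij}=(\psi^k_{ij}-\psi'_{ij})^+$. By first-order optimality of $\psi^k$, the objective at $\psi'$ is at most
\[
\Psi_k(R,y)-\sum_{i,j}\frac{x_{ij}^2}{2kw^k_{ij}}.
\]
Both matrices are stochastic, so $\inner{\psi'-\psi^k}r=\sum_{i,j}p_i(\psi^k_{ij}-\psi'_{ij})l_{t,j}\le2\sum_{i,j}p_ix_{ij}$. Maximizing over each $x_{ij}$ gives
\[
\Delta_k\le\frac{\eta\inner{\psi^k}r}{f(k)}+2\eta^2\sigma_k.
\]
The function $\Psi_0$ is a log-sum-exp at temperature $1/L_d$. Hoeffding's lemma and $E^2\ge L_d$ give $\Delta_0\le\eta\inner{\mathbf1q^\top}r/E+\eta^2/2$.

The penalty $\|\pi\|_2^2$ implies $\Psi(R+r,y)-\Psi(R,y)\le\sum_k\pi_k\Delta_k+\frac14\sum_k\Delta_k^2$, with sums over all learners. The first-order terms add up to $\eta\inner Mr$, which is zero by Eq.(\ref{eq:balance}). Finally, $|\Delta_0|\le2\eta$ and $|\Delta_k|\le2\eta/\sqrt k$, so $\frac14\sum_k\Delta_k^2\le3\eta^2$.
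\end{proof}

\subsection{Prices}

Fix $k\in\calK$, and abbreviate $U=U_k$, $\lambda=\lambda_k$ and $v=v^k$.

\begin{lemma}[Inflow]\label{lem:price}
If $y^k_j<U$, then
\[
\pi_0q_j+\sum_{m\in\calK:\ m\le kU^6}\pi_m\sum_{i\ne j}\psi^m_{ij}\Big(\frac1m+\frac{v_i}k\Big)\le\frac{2eU^9v_j}k.
\]
\end{lemma}

\begin{proof}
The maximizers are unique, so Danskin's theorem allows us to differentiate $\Psi$ in $y$ while holding them fixed. Since $y^k_j$ can be increased, minimality gives $\sum_m\pi_m\,\partial G_m/\partial y^k_j\ge0$.

The positive terms in this derivative come from row $j$. Those involving $h_k$ total at most $v_j/k$, and so do those from edges leaving $j$. The negative terms total $U^{-9}e^{-y^k_j/U}$ times the left side of the claim, and $e^{-y^k_j/U}\ge1/e$.
\end{proof}

The following lemma is the core of the upper bound. Let $z_j=\log(v_j/p_j)\ge0$ be the altitude of $j$.

\begin{lemma}[Slow descent]\label{lem:flow}
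Suppose $Z:=\frac16\log(k/m_k)\ge12\lambda$. Then
\[
\pi_k\sum_{i,j}\frac{p_i^2}{v_i}\psi^k_{ij}\min\{z_j,U\}\lesssim\pi_k+f(k)\bigg[\frac{U\lambda}Z\sum_{m\in\calK:\ m\ge m_k}\frac{\pi_m}{f(m)}+\frac1{UZf(m_k)}+\frac1{U^2\sqrt k}\bigg].
\]
\end{lemma}

\begin{proof}
Note that $12\log U\le Z\le U/6$. For $z\ge0$ let
\[
g(z)=\min\Big\{U,\ z+\frac UZ(z-Z)^+\Big\}.
\]
This function is nondecreasing and $(2U/Z)$-Lipschitz. It equals $U$ for $z\ge2Z$, and $\min\{z,U\}\le g(z)\le e^z$. Write $g_j=g(z_j)$. Since $p_i/v_i=e^{-z_i}$,
\[
\frac{p_i^2}{v_i}\min\{z_j,U\}\le p_i+p_i(g_j-g_i)^+.
\]
As $\pi_k\psi^k\le f(k)M$ entrywise, the left side of the lemma is at most $\pi_k+f(k)\Theta$, where
\[
\Theta:=\sum_{i,j}p_iM_{ij}(g_j-g_i)^+=\sum_{i,j}p_iM_{ij}(g_i-g_j)^+.
\]
The equality is Eq.(\ref{eq:balance}). In the last sum, only pairs with $i\ne j$ and $j\in J:=\{j:z_j<2Z\}$ contribute. Lemma~\ref{lem:price} applies to every $j\in J$, and $\sum_{j\in J}v_j\le e^{2Z}$. We split $M$ into three groups of learners.
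\begin{itemize}
\item \emph{Learner $0$ and levels $m<m_k$.} Here $1/E\le\sqrt{m_k}$ and $1/f(m)\le\sqrt{m_k}/m$. Use $p_i(g_i-g_j)^+\le U$, Lemma~\ref{lem:price} and $\sqrt{m_k}=\sqrt k\,e^{-3Z}$. The contribution is at most
\[
U\sqrt{m_k}\sum_{j\in J}\frac{2eU^9v_j}k\le\frac{2eU^{10}e^{-Z}}{\sqrt k}\le\frac{2e}{U^2\sqrt k}.
\]
\item \emph{Levels $m_k\le m\le kU^6$.} We have $(z_i-z_j)^+\le11\log U+U^{-11}e^{z_i-z_j}$ and $p_ie^{z_i-z_j}=v_ip_j/v_j$. The contribution is therefore at most
\[
\frac{2U}Z\bigg[11\lambda\sum_{m\ge m_k}\frac{\pi_m}{f(m)}+\frac{U^{-11}}{f(m_k)}\sum_{j\in J}\frac{p_j}{v_j}\sum_{m\le kU^6}\pi_m\sum_{i\ne j}\psi^m_{ij}v_i\bigg].
\]
By Lemma~\ref{lem:price}, the second term in the bracket is at most $2eU^{-2}/f(m_k)$.
\item \emph{Levels $m>kU^6$.} Here $f(m)\ge U^3\sqrt k$, so the contribution is at most $1/(U^2\sqrt k)$.\qedhere
\end{itemize}
\end{proof}

\subsection{Routing Network}

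Let $\rho_i=\max_jR_{T,ij}\ge0$. The largest regret against a $k$-sparse map is the sum of the $k$ largest $\rho_i$.

\begin{lemma}[Forced traversal]\label{lem:route}
Suppose $C_1N+2^u\le d$ and $\sqrt{Nu/T}\le\eps\le1$. Let $a_1,\ldots,a_H>0$ satisfy $\sum_n1/a_n\le A$. For every algorithm, some loss sequence gives
\begin{equation}\label{eq:route}
\sum_{i\in V}R_{T,io}+\eps\sum_{i\notin V}R_{T,io}+\sum_{i\in V_0}\rho_i+\sum_{n=1}^Ha_n\sum_{i\in V_n}\rho_i\ge c_A\sqrt{NuT},
\end{equation}
where $c_A>0$ depends only on $A$.
\end{lemma}

\begin{proof}
Define a random rate matrix $W$ as follows. Each expert in $V$ \emph{resets} to $o$ at rate $1$, and each expert outside $V$ does so at rate $\eps$. In addition, a hub $i$ jumps to $\theta(i)$ at rate $1$, and $i\in V_n$ jumps to $\theta(i)$ at rate $a_n$ for $n\ge1$. The left side of Eq.(\ref{eq:route}) is at least $\inner W{R_T}$. It thus suffices to construct random losses with $\E\inner W{R_T}\ge c_A\sqrt{NuT}$.

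\medskip\noindent\textbf{Step 1.} Scheduling the information.

Process the hubs in order. Each hub gets $u$ phases of $n_0=\lfloor T/(Nu)\rfloor\ge1$ rounds, and leftover rounds have zero losses. When a hub $i^*$ becomes current, consider each router on the path to it. If the path takes that router's $b$-th child, disclose the first $b-1$ symbols of its secret. Because of the order, no further symbol of that secret has been disclosed.

In the $\ell$-th phase of $i^*$, let $\chi$ be the $\ell$-th bit of $\theta(i^*)$. In each round draw a conditionally independent sign $\zeta_t$ with mean $\delta\chi$, where $\delta=1/(2\sqrt{n_0})\le\eps$. Let $\E_t$ condition on the disclosed symbols and all earlier signs, and put $\mu_t=\E_t\chi$. Within a phase, $\mu_t$ is a martingale starting at zero. By Bayes' rule its increments have conditional variance $\delta^2(1-\mu_t^2)^2/(1-\delta^2\mu_t^2)\le\delta^2$. Hence $\E\mu_t^2\le1/4$.

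\medskip\noindent\textbf{Step 2.} Bounding hitting times.

Consider the Markov chain on $V$ with rates $\bar W=\E_tW$. Started at $o$, it reaches $i^*$ before the next reset with probability at least
\[
\prod_{n=1}^H\Big(\frac{a_n}{a_n+1}\Big)^2\Big(1-\frac1{(n+1)^2}\Big)\ge\frac12e^{-2A}.
\]
Resets arrive at rate $1$. By Wald's identity, the expected time $\tau_i$ to hit $i^*$ from any $i\in V$ is at most $\tau^*=1+2e^{2A}$. The hitting times satisfy
\begin{equation}\label{eq:hit}
\sum_j\bar W_{ij}(\tau_i-\tau_j)=1\quad(i\in V,\ i\ne i^*),\qquad\sum_j\bar W_{i^*j}(\tau_{i^*}-\tau_j)\ge-2\tau^*.
\end{equation}

\medskip\noindent\textbf{Step 3.} Defining the losses.

Put $\gamma_t=\delta(1-\mu_t^2)/(24\tau^*)$. Let $\xi_x=-\frac18x_\ell(\zeta_t-\delta\mu_t)$ for $x$ in the crowd, and $\xi_i=0$ elsewhere. Set $l_{t,i}=\gamma_t\tau_i+\xi_i\in[-\frac12,\frac12]$ for $i\in V$, and $l_{t,i}=1$ for $i\notin V$. We claim that
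\begin{equation}\label{eq:gain}
\E_t\sum_jW_{ij}(l_{t,i}-l_{t,j})\ge\gamma_t\qquad\text{for every }i.
\end{equation}
For $i\notin V$ the sum is at least $\eps/2\ge\gamma_t$. For $i\in V$, note that $\E_t\xi=0$, the row sums of $W$ are deterministic, and only hubs jump into the crowd. The successors of the other hubs are conditionally independent of $\zeta_t$. So $\xi$ contributes only in row $i^*$, where it contributes
\[
-\E_t\xi_{\theta(i^*)}=\tfrac18\delta(1-\mu_t^2)=3\tau^*\gamma_t.
\]
Together with Eq.(\ref{eq:hit}), this proves Eq.(\ref{eq:gain}).

The conditioning in $\E_t$ determines the past losses, and hence $p_t$. Averaging Eq.(\ref{eq:gain}) over $i\sim p_t$ and summing over rounds gives
\[
\E\inner W{R_T}\ge\frac{Nu\,n_0\,\delta}{32\tau^*}\ge c_A\sqrt{NuT}.\qedhere
\]
\end{proof}

\section{Proof of Main Results}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
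We will show that in every round
\begin{equation}\label{eq:goal}
\sum_{k\in\calK}\pi_k\sigma_k\le C.
\end{equation}
Given this, Lemmas~\ref{lem:range} and~\ref{lem:step} yield $\min_y\Psi(R_T,y)\le C+C\eta^2T\le C$. Since $\Psi\ge\Psi_m-1$ and $G_m\ge0$, the regret is at most $CE\sqrt T$ against constant maps and at most $Cf(k)\sqrt T$ against $\calS_k$, for $k\in\calK$. For other $k$, round down to a power of two. This reduces the sum of the $k$ largest $\rho_i$ by at most a factor of $2$.

\medskip\noindent\textbf{Step 1.} Choosing a resolution for each column.

Fix $k$, and drop it from $S,U,\lambda,v,w,\psi$. Let $\tilde p_j=\max\{p_j,1/d\}$, so that $\sum_j\tilde p_j\le2$. For $\beta=2^{-s}\le1/2$, the weighted AM-GM inequality gives
\[
2^sx^{1-\beta}=2^s\big(x\tilde p_j^{-\beta/(1-\beta)}\big)^{1-\beta}\tilde p_j^{\,\beta}\le2^s\tilde p_j^{-2\beta}x+\tilde p_j.
\]
Call $j$ \emph{remote} if $\log(1/\tilde p_j)>2^S$. If $j$ is not remote, take the least $s\ge1$ with $2^s\ge\log(1/\tilde p_j)$. Since $\log(1/\tilde p_j)\le\min\{z_j,32U\}$,
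\[
w_{ij}\le\frac{CS}{v_i}\psi_{ij}\big(1+\min\{z_j,U\}\big)+S\tilde p_j.
\]
If $j$ is remote, take $s=S\ge4$. Then $w_{ij}\le\psi_{ij}\varphi_j+S\tilde p_j$, where $\varphi_j=\min\{S2^S\tilde p_j^{-1/8},L_d\}$. In this case $2^S\ge16L_k$ gives
\begin{equation}\label{eq:remote}
\sqrt{p_j}\,\varphi_j\le4^S\exp\big(-\tfrac38\,2^S\big)\lesssim k^{-2}.
\end{equation}
In particular, the remote diagonal terms $p_j^2\varphi_j$ sum to $O(1)$. As $kS/f(k)^2\le C$ by Eq.(\ref{eq:hyp}), we obtain $\pi_k\sigma_k\lesssim\pi_k+X_k+Y_k$, where
\[
X_k=\frac{k\lambda\pi_k}{f(k)^2}\sum_{i,j}\frac{p_i^2}{v_i}\psi_{ij}\min\{z_j,U\},\qquad
Y_k=\frac k{f(k)}\sum_{j\text{ remote}}\varphi_j\sum_{i\ne j}p_iM_{ij}.
\]

\medskip\noindent\textbf{Step 2.} Bounding $\sum_kY_k$.

High levels have no remote columns, because $2^S>\log d$ there. So let $k$ be low. The rate of leaving $j$ under $M$ is at most $1/E+\nu_j$, where $\nu_j=\sum_{m\in\calK}\pi_m(1-\psi^m_{jj})/\sqrt m$. The triangle inequality gives $\|\nu\|_2\le1$. By stationarity, Cauchy-Schwarz and Eq.(\ref{eq:remote}),
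\[
Y_k\le\frac k{f(k)}\sum_{j\text{ remote}}\varphi_jp_j\Big(\frac1E+\nu_j\Big)\le\frac{kL_d}{f(k)E}+\frac Ck.
\]
The terms $C/k$ are summable over $\calK$. Let $k^*$ be the largest low level, so that $E\ge F(k^*)\ge\sqrt{k^*}$. With the second hypothesis of the theorem, this gives
\[
\frac{kL_d}{f(k)E}\le\min\Big\{\Lambda_d^{-3},\ L_d\sqrt{k/k^*}\Big\}.
\]
The levels $k\le k^*/L_d^2$ contribute a bounded geometric series, and there are $O(\Lambda_d)$ other low levels. Hence $\sum_kY_k\le C$.

\medskip\noindent\textbf{Step 3.} Bounding $\sum_kX_k$.

Call $k$ \emph{hard} if $f(k)^2<kU_k\lambda_k/100$. If $k$ is not hard, then $X_k\le100\pi_k$ directly. If $k$ is hard, Eq.(\ref{eq:hyp}) gives $\log(ek/m_k)>100\lambda_k^2$. So $Z_k=\frac16\log(k/m_k)\ge12\lambda_k$ and $\log(ek/m_k)\le7Z_k$. Lemma~\ref{lem:flow} and Eq.(\ref{eq:hyp}) now give
\[
X_k\lesssim\pi_k+U_k^{-2}+B_k\sum_{m\in\calK:\ m\ge m_k}\frac{\pi_m}{f(m)},\qquad B_k:=\frac{kU_k\lambda_k^2}{f(k)Z_k}.
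\]
The first two terms are summable. It remains to show, for each $m\in\calK$, that $B_k/f(m)$ has a bounded sum over the hard levels $k$ with $m_k\le m$. For hard $k$, Eq.(\ref{eq:hyp}) implies
\[
B_k\le7f(m_k)/\lambda_k,\qquad B_k\le U_k\sqrt k,\qquad f(m_k)\ge\sqrt{k/U_k}.
\]
Treat low and high levels separately, and let $k^*$ now be the largest level in the sum under consideration. Each level $k$ in that sum satisfies
\[
\frac{B_k}{f(m)}\le\min\Big\{\frac7{\lambda_k},\ U_{k^*}^{3/2}\sqrt{k/k^*}\Big\}.
\]
The levels $k\le k^*/U_{k^*}^3$ contribute a bounded geometric series. There are $O(\lambda_{k^*})$ others, and each has $\lambda_k\gtrsim\lambda_{k^*}$. Indeed, for high levels the two are equal, and for low levels $L_k\ge\max\{1,L_{k^*}-3\log L_{k^*}\}$. So these levels also contribute $O(1)$, which proves Eq.(\ref{eq:goal}).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:several}(a)]
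Set $k_0=0$, and let $f(m)=C_2\sqrt{k_r}\,\Lambda_{k_r}^{3/2}$ for $k_{r-1}<m\le k_r$. If $m\le k_r/L_{k_r}$, then already $f(m)^2\ge mL_m\Lambda_m^3$. Otherwise $k_{r-1}+1\le2\sqrt{k_r}$ gives
\[
F(m)\ge f(m)\log\frac{em}{k_{r-1}+1}\ge f(m)\max\Big\{1,\log\frac{e\sqrt{k_r}}{2L_{k_r}}\Big\}\gtrsim f(m)L_{k_r}.
\]
For a large absolute constant $C_2$, Theorem~\ref{thm:main}(a) therefore applies with $E=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
The upper bound is Corollary~\ref{cor:several}(a), for a sequence containing $k$. For the lower bound, suppose that the $k$ largest $\rho_i$ always sum to at most $\mathcal V$. Each remaining $\rho_i$ is then at most $\mathcal V/k$, so for any weights $\alpha_i\ge0$,
\begin{equation}\label{eq:weights}
\sum_i\alpha_i\rho_i\le\mathcal V\Big(\max_i\alpha_i+\frac1k\sum_i\alpha_i\Big).
\end{equation}
Apply Lemma~\ref{lem:route} with
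\[
N=k\lceil L_k/\Lambda_k\rceil,\qquad u=1+\lfloor\log_2N\rfloor,\qquad\eps=N/d,\qquad a_n=\min\{n^2,H\}.
\]
Its conditions hold with $A=3$, because $2^u\le2N$, $u\le N$ and $T\ge d^2$. Bound each $R_{T,io}$ by $\rho_i$. By Eq.(\ref{eq:size}), the weights in Eq.(\ref{eq:route}) then have sum $O(N)$ and maximum at most $H+1\lesssim N/k$. Hence $\mathcal VN/k\gtrsim\sqrt{NuT}$, that is,
\[
\mathcal V\gtrsim\sqrt{kT\cdot ku/N}\gtrsim\sqrt{kT\Lambda_k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The bound on $E$ is the classical fact that the minimax external regret is $\Omega(\sqrt{T\log d})$ for $T\gtrsim\log d$ \cite{CL,OP}. Fix $k\le cd/L_d$. Let $U=L_k$ for the first inequality and $U=L_d$ for the second, where we may assume $E<\infty$. Put $\lambda=\log(eU)$, and take any integer $N\in[k,kU]$.

\medskip\noindent\textbf{Step 1.} Bounding the weight of the tree.

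Choose $a_n=n\min\{n,\lambda\}$, with $a_0=0$. Since $H\lesssim U$, we have $\sum_{n=1}^H1/a_n\le C$. Also $0\le a_n-a_{n-1}\le2\min\{n,\lambda\}$. Let $\Sigma(K)$ be the sum of the $K$ largest values of $\rho_i/\sqrt T$. The profile gives $\Sigma(K)\le f(k)K/k$ for $K\ge k$, and $\Sigma(K)\le F(k)/\log(ek/K)$ for $K\le k$. By Eq.(\ref{eq:size}), if $K_n\le k$ then
\[
\log(ek/K_n)\ge\max\{1,\ n\log(3/2)-\log(C_1U)\}.
\]
The reciprocals of the right side sum to $O(\lambda)$ over $n\le H$. Sum by parts, and separate the heights with $K_n>k$ from the others. The last two terms of Eq.(\ref{eq:route}), divided by $\sqrt T$, are then at most
\[
\Sigma(N)+\sum_{n=1}^H(a_n-a_{n-1})\Sigma(K_n)\lesssim f(k)\frac Nk+\lambda^2F(k).
\]

\medskip\noindent\textbf{Step 2.} Bounding the weight of the resets.

For the first inequality, take $u=1+\lfloor\log_2N\rfloor$ and $\eps=N/d$. By Eq.(\ref{eq:weights}), the first two terms of Eq.(\ref{eq:route}) are $O(\sqrt Tf(k)N/k)$. Put $X=\lambda^2F(k)$.

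For the second inequality, take $u=\lfloor\log_2d\rfloor-1$ and $\eps=1$. The first two terms now equal the external regret against $o$, which is at most $E\sqrt T$. Put $X=\lambda^2\max\{E,F(k)\}$.

In both cases $u\gtrsim U$, and the conditions of Lemma~\ref{lem:route} hold if $c$ is small. Therefore
\[
f(k)N/k+X\gtrsim\sqrt{NU}\qquad\text{for all integers }N\in[k,kU].
\]

\medskip\noindent\textbf{Step 3.} Optimizing the number of hubs.

Take $N=\lfloor\min\{kX/f(k),kU\}\rfloor$, which is at least $k$ because $X\ge f(k)$. Then $X^2\gtrsim U\min\{kX/f(k),kU\}$, so $X\gtrsim\min\{kU/f(k),\sqrt k\,U\}$. Theorem~\ref{thm:single} gives $f(k)\gtrsim\sqrt k$. Hence $f(k)X\gtrsim kU$, which is the claim in both cases.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:several}(b) and (c)]
For (b), apply Theorem~\ref{thm:main}(b) with $d$ large, and let $m$ attain the maximum in $F(k)$. The two bounds follow from $f(m)\le f(k)$ and from $\log(ek/m)\le L_k$, respectively.

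For (c), call $k\le K$ \emph{good} if $f(k)\le\kappa\sqrt k$, and let $Q=C(\kappa\Lambda_K)^4$. Suppose $k$ and $k'<k/Q$ are good, and take $m$ from (b). Then $f(k')<f(m)$, so $k'<m$ and $L_{k'}\le(1-1/Q)L_k+1$. A decreasing sequence of good values with consecutive ratios above $Q$ therefore has $O(Q\Lambda_K)$ terms. Choose such a sequence greedily, starting from the largest good value. Every good value is within a factor $Q$ of one of its terms, so the good values meet $O(Q\Lambda_K\log Q)$ dyadic intervals.
\end{proof}

\section{Discussion}\label{app:discussion}

Theorem~\ref{thm:main} identifies the sense in which the bound of \cite{HLLZ} is optimal. Suppose an algorithm does at least as well everywhere, so that $E\lesssim\sqrt{L_d}$ and $f(m)\lesssim\sqrt{mL_d}$ for all $m$. Then $F(k)\lesssim\sqrt{kL_d}$, and part (b) forces $f(k)\gtrsim\sqrt{kL_d}/\Lambda_d^2$ for all $k\le cd/L_d$. No such level can be improved by more than iterated logarithms without a loss elsewhere.

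That bound is nevertheless not minimax at any individual level, by Theorem~\ref{thm:single}. A discussion in \cite[Section~3]{HLLZ} argues for a lower bound of order $\sqrt{kT\log k}$ by embedding the instance of \cite{Ito}. That instance is designed for a learner that commits to single actions against an adaptive adversary, a distinction explained in \cite[Section~1.1]{PR}. Theorem~\ref{thm:single} shows that its logarithm does not carry over to the distributional game.

\end{document}
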